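# The exact limit of degradable extension bounds for the generalized amplitude damping and BB84 channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to bound the quantum and private capacities of a channel is to give the receiver extra information, such as a flag, until the channel becomes degradable. We determine the best bound that exactly degradable extensions, of any finite dimension and any structure, can give for two families: the generalized amplitude damping (GAD) channel with damping $y\in(0,1/2)$, and the BB84 channel with equal flip probabilities $p$ below the antidegradability threshold. For the GAD channel the answer is an explicit linear program over functions of one variable, maximized over the input population. For the BB84 channel we solve the program in closed form. Its value lies strictly below the bound from every finite-dimensional degradable extension. At $p=0.04$ it lowers Wang's bound from $0.5702$ to $0.5350$ bits, against a hashing rate of $0.5154$. Extending several channel uses jointly gains nothing for either family. For each fixed bath parameter in $(0,1)$, the optimal GAD bound vanishes like $(\pi^2/4)\,\delta/\ln(1/\delta)$ nats as $\delta=1-2y\to0$.

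## I. Introduction

The quantum capacity $Q(\mathcal N)$ and the private capacity $P(\mathcal N)\ge Q(\mathcal N)$ are given by regularized formulas that can rarely be evaluated. Degradable channels are an exception. For them both capacities equal $\max_\rho I_c(\rho,\mathcal N)$, where the coherent information $I_c(\rho,\mathcal N)=H(\mathcal N(\rho))-H(\mathcal N^c(\rho))$ is concave in $\rho$ [1, 2]. A receiver can always discard part of the output, so every channel satisfies [3]

$$Q(\mathcal N)\le P(\mathcal N)\le U(\mathcal N):=\inf\{Q(\widehat{\mathcal N}):\ \widehat{\mathcal N}_{A'\to BF}\text{ degradable},\ \operatorname{Tr}_F\circ\,\widehat{\mathcal N}=\mathcal N\}.\tag{1}$$

Here $F$ has arbitrary finite dimension.

Most work on (1) consists of finding good extensions. Smith and Smolin used orthogonal flags [3], and Fanizza, Kianvash and Giovannetti introduced non-orthogonal ones [4]. Wang [5] optimized over parametrized flags and improved the bounds for the depolarizing, GAD and BB84 channels. He also proposed studying more flags. Kianvash, Fanizza and Giovannetti [6] improved all three bounds in that way and asked whether extending several uses jointly does better. Zhu, Mao, Fang and Wang [7] searched numerically over extensions of fixed dimension. For bosonic channels, families of Gaussian extensions are studied in [8–10].

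Much less is known about where this process must stop. The quantity $U$ is at least the capacity assisted by symmetric side channels [11], which is positive for every qubit channel that is not antidegradable [12]. In general an extension bound can vanish only for an antidegradable channel [9]. These facts do not evaluate $U$, and no bound on the dimension of $F$ is available.

The GAD and BB84 channels are the two examples that Ref. [5] treats with exactly degradable extensions. Their quantum capacities are now known at sufficiently low noise [13, 14] and are positive up to the antidegradability threshold [15]. At intermediate noise, and for the private capacity, extensions remain a main source of upper bounds.

In this paper we evaluate $U$ for both families. We prove a lower bound on all degradable extensions of a state in which Alice holds a qubit (Proposition 1). For the GAD channel we match it with fermionic Gaussian extensions (Proposition 2). For the symmetric BB84 channel we obtain a closed formula and show that no finite-dimensional extension attains it (Proposition 4). The formula therefore strictly improves the BB84 extension bounds of [3, 5, 6] at every nonzero error rate below the threshold, and no degradable extension can improve it further. Proposition 5 gives the sharp behaviour of $U$ at the threshold of the GAD channel. Our lower bounds do not cover the bounds of [5, 7, 16] that use approximate degradability.

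## II. Results

### A. Lower bounds on degradable extensions of a state

All systems are finite-dimensional. Logarithms are natural, and $h$ is the binary entropy. For $x\in[0,1]$ and $w>0$, put
$$\ell_x(w)=x+w(1-x),\qquad \ell=\ell_{1/2}.$$

We use standard facts about operator monotone functions [17, Chs. 6, 7, 12]. For $\varphi:(0,\infty)\to(0,\infty)$ the following are equivalent:

- (a) $\varphi$ is operator monotone;
- (b) $\varphi(w)=\int w\,\ell_x(w)^{-1}d\nu(x)$ for a finite positive measure $\nu$ on $[0,1]$;
- (c) $1/\varphi(w)=\int \ell_x(w)^{-1}d\nu'(x)$ for a finite positive measure $\nu'$ on $[0,1]$;
- (d) for a measurable $\xi:[0,1]\to[0,1]$,

$$\ln\frac{\varphi(w)}{\varphi(1)}=\int_0^1\xi(x)\,\frac{w-1}{\ell_x(w)}\,dx.\tag{2}$$

We call $\xi$ the *density* of $\varphi$. It is unique almost everywhere, since $\pi\xi(x)$ is the argument of the boundary value of $\varphi$ at $-x/(1-x)$. In particular, the density of a rational $\varphi$ is a step function with finitely many steps.

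Let $\mathcal P$ be the set of these functions with $\varphi(1)=1$. By (2), $\mathcal P$ is closed under geometric means. It is also closed under the order-reversing involution $\varphi^*(w)=1/\varphi(1/w)$, which replaces $\xi(x)$ by $\xi(1-x)$.

A positive function belongs to $\mathcal P$ exactly when it has the form
$$\varphi(w)=\ell_\alpha(w)-(1-w)^2\int\frac{d\mu(x)}{\ell_x(w)}\tag{3}$$
with a finite measure $\mu\ge0$. One direction follows from (b) and the identity $\ell_x\ell_{1-x}=w+x(1-x)(1-w)^2$, with $d\mu=x(1-x)\,d\nu$. Conversely, positivity as $w\to0$ and $w\to\infty$ gives $\int d\mu/x\le\alpha$ and $\int d\mu/(1-x)\le1-\alpha$. One then recovers $\nu$ by placing the two deficits at $0$ and $1$.

Define
$$\mathcal I[g]=\int_0^1\frac{g(w)+g(1/w)}{(1-w)^2}\,dw,\qquad S(\varphi)=\mathcal I[\ln\varphi].$$
Direct computation gives
$$\frac{w-1}{\ell_x(w)}+\frac{1/w-1}{\ell_x(1/w)}=\frac{(2x-1)(1-w)^2}{\ell_x(w)\ell_{1-x}(w)},\qquad \mathcal I\Big[\frac{w-1}{\ell_x}\Big]=\ln\frac{x}{1-x}.\tag{4}$$
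Hence $S(\varphi)=\int_0^1\xi(x)\ln\frac{x}{1-x}\,dx$. The functional $S$ is increasing in $\varphi$ and satisfies $S(\varphi^*)=-S(\varphi)$. Also $S(\ell_\alpha)=h(\alpha)$, because $\ell_\alpha$ has density $1_{[\alpha,1]}$.

For $f\in\mathcal P$, let
$$L(f):=\inf\{-S(\chi):\ \chi\in\mathcal P,\ \chi\le f,\ \chi\le\chi^*\}.\tag{5}$$
After taking logarithms of the constraints, this is a linear program in the density of $\chi$. It is feasible: take $\chi=\ell_\alpha^*$ with $\alpha=1-f'(1)$. The last constraint gives $L(f)\ge0$.

Now let $\rho_{AB}$ be a state with $A$ a qubit, and let $\sigma=|0\rangle\langle1|$ act on $A$. We define its *profile* by
$$\varphi_{A|B}(w)=\min_{K\in\mathcal L(B)}\ \langle(\sigma-K)^\dagger(\sigma-K)\rangle+w\,\langle(\sigma+K)(\sigma+K)^\dagger\rangle.\tag{6}$$
With $\alpha=\langle\sigma^\dagger\sigma\rangle$, the expression being minimized equals
$$\ell_\alpha(w)+\langle K^\dagger K\rangle+w\langle KK^\dagger\rangle-2(1-w)\operatorname{Re}\langle\sigma^\dagger\otimes K\rangle.\tag{7}$$
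By the Kadison–Schwarz inequality, a channel on $B$ cannot decrease the profile. Writing $\rho_B=\sum_i r_i|i\rangle\langle i|$ and minimizing over each entry of $K$ gives
$$\varphi_{A|B}(w)=\ell_\alpha(w)-(1-w)^2\sum_{r_i+r_j>0}\frac{\big|\langle\,\sigma^\dagger\otimes|i\rangle\langle j|\,\rangle\big|^2}{r_j+wr_i}.\tag{8}$$
Thus $\varphi_{A|B}(1)=1$, and (6) gives $\varphi_{A|B}(w)\ge\min(1,w)>0$. By (3), the profile is a rational element of $\mathcal P$. The sum in (8) is one of the quadratic forms from which quantum Fisher informations are built [18].

An extension $\rho_{ABF}$ with purifying system $E$ is *degradable* if a channel $BF\to E$ maps it to $\rho_{AE}$. Its coherent information then bounds the one-way distillable entanglement of $\rho_{AB}$ [5, 19]. Our first result limits how small that bound can be.

**Proposition 1.** *Let $A$ be a qubit and $k\ge1$. Every degradable extension $\rho_{A^kB^kF}$ of $\rho_{AB}^{\otimes k}$ satisfies*
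$$I(A^k\rangle B^kF)\ge k\,L(\varphi_{A|B}).$$
*If equality holds, then (5) with $f=\varphi_{A|B}$ has an optimizer whose density is a step function with finitely many steps.*

The proof is in Appendices A and B. It treats $A$ as a fermionic mode and mixes many copies of a nearly optimal extension by a Fourier transform. A chain rule shows that a single Fourier mode is still nearly optimal, and a central limit estimate controls its conditional entropies.

The chain rule is used as in the theory of squashed entanglement [20]. The idea of proving Gaussian optimality by mixing copies comes from Wolf, Giedke and Cirac [21] and from Geng and Nair [22].

### B. The optimal extension bound for the GAD channel

The GAD channel $\mathcal A_{y,N}$ multiplies the off-diagonal entries of a qubit by $\sqrt{1-y}$. It maps $\rho_q=\operatorname{diag}(1-q,q)$ to $\rho_\beta$, where $\beta=(1-y)q+yN$. It is antidegradable for $y\ge1/2$ [23], so we take $y\in(0,1/2)$.

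Send $A'$ of the state
$$|\phi_q\rangle_{AA'}=\sqrt{1-q}\,|10\rangle+\sqrt q\,|01\rangle$$
through the channel. By (8), the output has profile
$$f_q(w)=\ell_{1-q}(w)-\frac{(1-y)\,q(1-q)\,(1-w)^2}{\ell_\beta(w)}.\tag{9}$$

**Proposition 2.** *Let $y\in(0,1/2)$ and $N\in[0,1]$. For each $q\in(0,1)$, the infimum of $I_c(\rho_q,\widehat{\mathcal N})$ over the degradable extensions of $\mathcal A_{y,N}$ equals $L(f_q)$. Moreover, for every $k\ge1$,*
$$\frac1k\,U(\mathcal A_{y,N}^{\otimes k})=U(\mathcal A_{y,N})=\sup_{0<q<1}L(f_q).$$

**Proof.** A degradable extension of $\mathcal A_{y,N}^{\otimes k}$, applied to $\phi_q^{\otimes k}$, produces a degradable extension of the output state. So Proposition 1 gives all the lower bounds.

For each $q$, Lemma 8 in Appendix C provides degradable extensions whose coherent information at $\rho_q$ approaches $L(f_q)$. This proves the first claim. These extensions satisfy $I_c(Z\rho Z,\widehat{\mathcal N})=I_c(\rho,\widehat{\mathcal N})$.

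Let $\mathcal F$ be the convex hull of the functions $q\mapsto I_c(\rho_q,\widehat{\mathcal N})$ on $[0,1]$ obtained from all these extensions. Each $g\in\mathcal F$ is continuous and concave, and vanishes at $0$ and $1$. It is realized by a mixture with orthogonal flags, which is again a degradable extension [3, Lemma 4]. By concavity and the $Z$ symmetry, that mixture has capacity $\max_q g(q)$. Sion's minimax theorem [24] now gives
$$U(\mathcal A_{y,N})\le\inf_{g\in\mathcal F}\max_q g(q)=\max_q\inf_{g\in\mathcal F}g(q)=\sup_{0<q<1}L(f_q).$$
Tensor powers of the extensions give the upper bound for $k>1$. ∎

For these channels, this answers the question of [6] about joint extensions in the negative.

### C. The optimal extension bound on private communication over the BB84 channel

We use the variables $w=e^\theta$ and $t=\ln\frac{x}{1-x}$. For $\chi\in\mathcal P$ with density $\xi$, equations (2) and (4) give
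$$R_\chi(\theta):=-\frac{\ln[\chi(e^\theta)\chi(e^{-\theta})]}{2\cosh\theta-2}=-\int_0^1\xi\,k_t(\theta)\,dx,\qquad k_t(\theta)=\frac{\sinh t}{\cosh t+\cosh\theta}.\tag{10}$$
The constraint $\chi\le\chi^*$ says that $R_\chi\ge0$, and $\chi\le f$ implies $R_\chi\ge R_f$. In terms of (3), with $|\mu|$ the total mass,
$$-S(\chi)=\int_0^\infty R_\chi\,d\theta,\qquad R_\chi(0)=2|\mu|-\alpha(1-\alpha).\tag{11}$$

Differentiating (2) shows that $\frac{d}{d\theta}\ln\chi(e^\theta)$ is the convolution of $\xi$, as a function of $t$, with $1/(4\cosh^2(t/2))$. This kernel has Fourier transform $\pi\kappa/\sinh\pi\kappa$. So the linear map (2) from $\xi$ to $\ln\chi(e^\theta)$ acts by
$$1\mapsto\theta,\qquad \sin\kappa t\mapsto\frac{\pi(1-\cos\kappa\theta)}{\sinh\pi\kappa}.\tag{12}$$

We first solve a relaxation of (5). As in extremal problems of Beurling–Selberg type [25], the certificate of optimality comes from Poisson summation.

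**Proposition 3.** *For each $\delta\in(0,1)$ there is a unique $\varepsilon>0$ with*
$$\sum_{j\in\mathbb Z}\frac{(-1)^j}{\cosh^2(j\varepsilon/2)}=\delta.\tag{13}$$
*Define*
$$\Theta(\delta):=\sum_{j\in\mathbb Z}(-1)^j\,h\Big(\frac1{1+e^{j\varepsilon}}\Big).\tag{14}$$
*If $\chi\in\mathcal P$ satisfies $\chi\le\chi^*$ and $R_\chi(0)\ge\delta/4$, then $-S(\chi)\ge\Theta(\delta)$. Equality holds exactly for the function $\chi_\varepsilon$ whose density $\xi_\varepsilon$ is the indicator of $\{\sin(\pi t/\varepsilon)<0\}$.*

**Proof.** Fix any $\varepsilon>0$ and put $z=\pi^2/\varepsilon$. The square wave has the expansion
$$\xi_\varepsilon=\frac12-\frac2\pi\sum_{m\text{ odd}}\frac{\sin(m\pi t/\varepsilon)}m,$$
where $m$ runs over the positive odd integers. The partial sums are uniformly bounded, so (12) applies term by term:
$$\ln\chi_\varepsilon(e^\theta)=\frac\theta2-2\sum_{m\text{ odd}}\frac{1-\cos(m\pi\theta/\varepsilon)}{m\sinh mz}.\tag{15}$$
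Hence $R_{\chi_\varepsilon}\ge0$, and $R_{\chi_\varepsilon}(2j\varepsilon)=0$ for every integer $j\ne0$.

In general $R_\chi(0)=\int\xi\,(1-2x)\,dx$ and $-S(\chi)=\int\xi\,h'(x)\,dx$. Integrate over the intervals $(2j-1)\varepsilon<t<2j\varepsilon$. This shows that $4R_{\chi_\varepsilon}(0)$ is the series in (13) and $-S(\chi_\varepsilon)$ is the series in (14).

We can also evaluate both quantities from (15), using $\int_0^\infty\frac{1-\cos\kappa\theta}{2\cosh\theta-2}\,d\theta=\frac12(\pi\kappa\coth\pi\kappa-1)$:
$$4R_{\chi_\varepsilon}(0)=\frac{8z^2}{\pi^2}\sum_{m\text{ odd}}\frac{m}{\sinh mz},\qquad -S(\chi_\varepsilon)=2\sum_{m\text{ odd}}\frac{mz\coth mz-1}{m\sinh mz}.\tag{16}$$
The series in (13) is continuous in $\varepsilon$. It tends to $1$ as $\varepsilon\to\infty$, and by (16) to $0$ as $\varepsilon\to0$. So (13) has a solution, which we now fix.

The Fourier transform of $k_t$ is $2\pi\sin(\kappa t)/\sinh(\pi\kappa)$. Poisson summation and the expansion $1/\sinh u=2\sum_{l\text{ odd}}e^{-lu}$ give
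$$D(t):=\varepsilon\sum_{j\in\mathbb Z}k_t(2j\varepsilon)-t=2\pi\sum_{m\ge1}\frac{\sin(m\pi t/\varepsilon)}{\sinh mz}=2\pi\sum_{l\text{ odd}}\frac{\sin(\pi t/\varepsilon)}{\cosh lz-\cos(\pi t/\varepsilon)}.$$
Thus $D$ is bounded and has the sign of $\sin(\pi t/\varepsilon)$. Since $-S(\chi)=-\int\xi\,t\,dx$, equation (10) yields
$$-S(\chi)+S(\chi_\varepsilon)=\varepsilon\sum_{j\in\mathbb Z}\big(R_\chi-R_{\chi_\varepsilon}\big)(2j\varepsilon)+\int_0^1(\xi-\xi_\varepsilon)\,D\,dx.$$
Every term of the sum is nonnegative by hypothesis. The integrand is nonnegative because $0\le\xi\le1$, and the integral vanishes only if $\xi=\xi_\varepsilon$ almost everywhere.

Finally, two solutions of (13) would each give the unique minimizer of the same problem, so they coincide. ∎

The BB84 channel $\mathcal B_p$ applies $X$ and $Z$ independently, each with probability $p$. It is unitarily equivalent to $\mathcal A_{y,1/2}$ with $1-y=(1-2p)^2$.

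**Proposition 4.** *Let $0<p<\frac12(1-1/\sqrt2)$ and $\delta=2(1-2p)^2-1$. Then*
$$Q(\mathcal B_p)\le P(\mathcal B_p)\le U(\mathcal B_p)=\Theta(\delta).$$
*For every $k\ge1$, every finite-dimensional degradable extension of $\mathcal B_p^{\otimes k}$ has capacity strictly larger than $k\,\Theta(\delta)$.*

**Proof.** Here $\delta=1-2y$. For any $N$, equations (9) and (11) give $R_{f_{1/2}}(0)=\delta/4$. Propositions 2 and 3 therefore imply
$$U(\mathcal A_{y,N})\ge L(f_{1/2})\ge\Theta(1-2y).\tag{17}$$

Now take $N=1/2$. We check that $\chi_\varepsilon$ is feasible for $L(f_{1/2})$. By (15) and (11), its representation (3) has $\alpha=1/2$ and $|\mu|=(1+\delta)/8=(1-y)/4$. Equation (15) also gives $\chi_\varepsilon(w)=w\chi_\varepsilon(1/w)$. Averaging these two expressions and using the convexity of $x\mapsto1/\ell_x$,
$$\chi_\varepsilon=\ell-\frac{(1-w)^2}{2}\int\Big(\frac1{\ell_x}+\frac1{\ell_{1-x}}\Big)d\mu\ \le\ \ell-\frac{(1-w)^2|\mu|}{\ell}=f_{1/2}.$$
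So $L(f_{1/2})=\Theta(\delta)$, and $\chi_\varepsilon$ is the unique optimizer.

By Proposition 2, $q\mapsto L(f_q)$ is an infimum of concave functions and hence concave. It is symmetric about $1/2$, because $\mathcal A_{y,1/2}$ commutes with conjugation by $X$. Its maximum is therefore $\Theta(\delta)$.

An extension of capacity $k\,\Theta(\delta)$ would give equality in Proposition 1 at $q=1/2$. This is impossible, because $\xi_\varepsilon$ has infinitely many steps. ∎

The table compares the bounds, in bits. The entries for Ref. [5] are its plotted data, which end at $p=0.04$.

| $p$ | Smith–Smolin [3] | Wang [5] | Optimum $\Theta$ | Hashing rate |
|---|---|---|---|---|
| 0.02 | 0.7569 | 0.7343 | 0.7228 | 0.7171 |
| 0.04 | 0.5921 | 0.5702 | 0.5350 | 0.5154 |
| 0.10 | 0.2243 | – | 0.1605 | 0.0620 |
| 0.14 | 0.0292 | – | 0.0144 | negative |

**Remark 1.** With $x_j=1/(1+e^{j\varepsilon})$, equation (13) reads $\sum_{j\ge1}(-1)^{j-1}x_j(1-x_j)=p(1-p)$. As $p\to0$ this gives $x_1=p+p^2+O(p^3)$ and $x_2=p^2+O(p^3)$. Hence
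$$U(\mathcal B_p)=\ln2-2h(p)+2p^2\ln\frac ep+O\Big(p^3\ln\frac1p\Big).$$
For small $p$ the quantum capacity is the hashing rate $\ln2-2h(p)$ [5, 13, 14]. The remaining terms are therefore the unavoidable loss of the method.

**Remark 2.** For the qubit depolarizing channel $\mathcal D_p(\rho)=(1-p)\rho+pI/2$, equation (8) for the Choi state gives $\alpha=1/2$ and $|\mu|=(1-p)^2/4$. Propositions 1 and 3 then give
$$U(\mathcal D_p)\ge\Theta\big(2(1-p)^2-1\big)\qquad\text{for }0<p<1-1/\sqrt2.$$
We do not claim that this bound is tight.

### D. The GAD channel near its threshold

The GAD bound of [5] is at least its value at the maximally mixed input, which is $h(\frac{1-y}2)-h(\frac y2)\sim\frac12\delta\ln3$ with $\delta=1-2y$. The next result shows that extensions can gain a logarithmic factor here, and no more.

**Proposition 5.** *Fix $N\in(0,1)$. As $\delta=1-2y\downarrow0$,*
$$U(\mathcal A_{y,N})=\Big(\frac{\pi^2}4+o(1)\Big)\frac{\delta}{\ln(1/\delta)}.$$

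**Proof.** As $\delta\to0$ we have $z\to\infty$ in (16). Then $\delta\sim16z^2e^{-z}/\pi^2$ and $\Theta(\delta)\sim4ze^{-z}$, so $z\sim\ln(1/\delta)$. The lower bound follows from (17).

For the upper bound, put $\gamma=\ln\frac{1-y}y\sim2\delta$ and define $\Omega$ by $e^{\pi\Omega}=\min(N,1-N)/\gamma$. Take $\delta$ small enough that $\Omega\ge1$. Let
$$\Lambda(\theta)=\int_{-1}^1(1-|\kappa|)\cos(\kappa\Omega\theta)\,d\kappa=\Big(\frac{\sin(\Omega\theta/2)}{\Omega\theta/2}\Big)^2,\qquad \eta(e^\theta)=e^{(1-N)\theta-\gamma\Lambda(\theta)}.$$
By (12), $\eta$ has the form (2) with
$$\xi=1-N+\frac\gamma\pi\int_{-1}^1(1-|\kappa|)\sinh(\pi\kappa\Omega)\sin(\kappa\Omega t)\,d\kappa.$$
The choice of $\Omega$ keeps $\xi$ in $[0,1]$, so $\eta$ is operator monotone.

The function $\ln\ell_N(e^\theta)-(1-N)\theta$ has a positive second derivative and a double zero at $0$. It is therefore at least $c_N\min(\theta^2,1)$ for some $c_N>0$. On the other hand, $\gamma(1-\Lambda)\le\gamma\Omega^2\min(\theta^2,1)$, and $\gamma\Omega^2\to0$. Hence $\eta\le e^{-\gamma}\ell_N$ for small $\delta$.

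For any $q\in(0,1)$ set
$$\chi=\ell_{1-q}-\frac{q(1-q)(1-w)^2}{\eta+\ell_q}=\frac{w+\eta\,\ell_{1-q}}{\eta+\ell_q}.$$
By (c) and (3), $\chi\in\mathcal P$. The first expression is increasing in $\eta$ and equals $f_q$ when $\eta=e^{-\gamma}\ell_N$. So $\chi\le f_q$.

Write $\tilde\eta(w)=\eta(1/w)$, so that $\eta\tilde\eta=e^{-2\gamma\Lambda}\in[e^{-2\gamma},1]$. Expanding the product gives
$$\frac1{\chi(w)\chi(1/w)}=1+\frac{(1-\eta\tilde\eta)\,q(1-q)(1-w)^2}{(w+\eta\ell_{1-q})(1+\tilde\eta\ell_q)}.$$
In particular $\chi\le\chi^*$. By Cauchy–Schwarz and $\ell_q\ell_{1-q}\ge w$, the denominator is at least $w(1+e^{-\gamma})^2$. Hence $R_\chi\le\gamma\Lambda/(2(1+e^{-\gamma})^2)$. Since $\int_0^\infty\Lambda\,d\theta=\pi/\Omega$, we obtain
$$\sup_qL(f_q)\le\frac{\pi\gamma}{2\Omega(1+e^{-\gamma})^2}\sim\frac{\pi^2\delta}{4\ln(1/\delta)}.\qquad∎$$

## III. Discussions

We have evaluated the optimization over degradable extensions for the GAD channel and the symmetric BB84 channel. Fermionic Gaussian extensions, mixed with classical flags, approach the optimum. For the BB84 channel the optimum is approached but never attained in finite dimension.

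These results do not determine the capacities themselves. They show that any smaller upper bound for these channels needs an argument other than (1). It remains open whether approximately degradable extensions can go below $\Theta$. It would also be interesting to solve (5) in closed form for $N\in(0,1)\setminus\{1/2\}$, and to evaluate $U$ for the depolarizing channel, whose Choi state is not Gaussian.

## References

1. I. Devetak and P. W. Shor, Commun. Math. Phys. 256, 287 (2005).
2. G. Smith, Phys. Rev. A 78, 022306 (2008).
3. G. Smith and J. A. Smolin, *Additive extensions of a quantum channel*, arXiv:0712.2471.
4. M. Fanizza, F. Kianvash and V. Giovannetti, arXiv:1911.01977.
5. X. Wang, *Pursuing the fundamental limits for quantum communication*, arXiv:1912.00931.
6. F. Kianvash, M. Fanizza and V. Giovannetti, *Bounding the quantum capacity with flagged extensions*, arXiv:2008.02461.
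7. C. Zhu, H. Mao, K. Fang and X. Wang, *Geometric optimization for quantum communication*, arXiv:2509.15106.
8. F. A. Mele, G. Catalano, M. Fanizza, V. Giovannetti and L. Lami, arXiv:2607.27449.
9. M. Lin, arXiv:2612.04887.
10. Q. Zhuang, arXiv:2612.27473.
11. G. Smith, J. A. Smolin and A. Winter, arXiv:quant-ph/0607039.
12. S. Iyer, S. Ghosal, R. G. Ahmed, A. Meiburg and G. Smith, arXiv:2612.21041.
13. H. Mao and K. Fang, arXiv:2612.20522.
14. S. Bhalerao, L. Lami, F. Leditzky, D. Leung, F. A. Mele, G. Smith and M. Tomamichel, arXiv:2612.22841.
15. *Quantum capacity of qubit channels in Gaussian-land*, arXiv:2612.35474.
16. D. Sutter, V. B. Scholz, A. Winter and R. Renner, arXiv:1412.0980.
17. R. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012).
18. A. Lesniewski and M. B. Ruskai, J. Math. Phys. 40, 5702 (1999).
19. F. Leditzky, N. Datta and G. Smith, arXiv:1701.03081.
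20. M. Christandl and A. Winter, J. Math. Phys. 45, 829 (2004).
21. M. M. Wolf, G. Giedke and J. I. Cirac, Phys. Rev. Lett. 96, 080502 (2006).
22. Y. Geng and C. Nair, IEEE Trans. Inf. Theory 60, 2087 (2014).
23. S. Khatri, K. Sharma and M. M. Wilde, Phys. Rev. A 102, 012401 (2020).
24. M. Sion, Pacific J. Math. 8, 171 (1958).
25. J. D. Vaaler, Bull. Amer. Math. Soc. 12, 183 (1985).
26. H. Araki and H. Moriya, Rev. Math. Phys. 15, 93 (2003).
27. A. R. Barron, Ann. Probab. 14, 336 (1986).
28. G. De Palma and D. Trevisan, arXiv:1706.00440.
29. B. Dierckx, M. Fannes and M. Pogorzelska, J. Math. Phys. 49, 032109 (2008).
30. Y. Ameur, Ark. Mat. 41, 203 (2003); see also arXiv:1401.6090, Theorem 2.1.

## Appendix A: Conditional entropy of a fermionic mode

A fermionic system $M$ is a finite set of modes, and $\mathfrak A(M)$ is the algebra they generate. All states are even, meaning that they vanish on odd operators. Even states have products, and entropy is additive on products [26]. In a Jordan–Wigner (JW) representation, the restriction of an even state to a block of consecutive modes is the ordinary partial trace.

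Let $A$ be one mode, with annihilation operator $a$. Put
$$(Y,X)_w=\langle Y^\dagger X\rangle+w\langle XY^\dagger\rangle,\qquad\|X\|_w^2=(X,X)_w.$$
In either JW order, $(M,A)$ or $(A,M)$, the profile (6) is
$$\varphi_{A|M}(w)=\min_{K\in\mathfrak A(M)\text{ odd}}\|a-K\|_w^2.\tag{A1}$$
Indeed, the even part of $K$ can only increase (7). For odd $K$, the cross term in (A1) is $-2(1-w)\operatorname{Re}\langle a^\dagger K\rangle$. In the first order $a=P_M\otimes\sigma$, where $P_M$ is the parity, and $K\mapsto P_MK$ preserves $\|K\|_w$. In the second order $a=\sigma$, odd operators on $M$ carry a factor $Z$ on $A$, and $\sigma^\dagger Z=\sigma^\dagger$.

Let $J_{A|M}(w)$ be the least constant such that
$$|\langle\{a^\dagger,X\}\rangle|^2\le J_{A|M}(w)\,\|X\|_w^2\qquad\text{for all }X\in\mathfrak A(AM).$$
It suffices to test odd $X$. For any system $B$ disjoint from $AM$,
$$\frac1{\varphi_{A|M}(w)}\le J_{A|M}(w)\le\varphi_{A|B}(1/w).\tag{A2}$$
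For the first inequality take $X=a-K$, so that $\{a^\dagger,X\}=1$. For the second take $r=a-K$ with $K\in\mathfrak A(B)$ odd. Then $\{a^\dagger,X\}=\{r^\dagger,X\}$, and Cauchy–Schwarz gives $|\langle\{r^\dagger,X\}\rangle|\le\|r\|_{1/w}\|X\|_w$.

Given $n$ independent copies of a state, let $\zeta=e^{2\pi i/n}$. We write $\hat A_k$ for the Fourier mode $n^{-1/2}\sum_j\zeta^{jk}a_j$, where $k=1,\dots,n$.

**Lemma 6.**

1. *Every even state satisfies $H(A|M)\le S(\varphi_{A|M})$.*
2. *For each $\alpha\in[0,1]$ there is a sequence $e_n\to0$ with the following property. For every system $M$, every even state with $\langle a^\dagger a\rangle=\alpha$ and every $n\ge3$,*
$$H(\hat A_1|M^n)\ge S(\varphi_{A|M})-e_n.$$

What matters below is that $e_n$ does not depend on $M$. The proof follows Barron's route through a de Bruijn identity [27]; see [28] for a conditional bosonic version of that identity. The last step is a leave-one-out argument as in Stein's method.

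**Proof.** *Step 1: a de Bruijn identity.* Write $\varphi=\varphi_{A|M}$. Let $b$ be an independent maximally mixed mode, and put $a_\tau=\sqrt\tau\,a+\sqrt{1-\tau}\,b$ for $0<\tau<1$. Let $\rho_\tau$, $\varphi_\tau$ and $J_\tau$ refer to $a_\tau$ and $M$. By (A1), $\varphi_\tau=\tau\varphi+(1-\tau)\ell$.

In the JW order $(M,A)$, the state $\rho_\tau$ arises from $\rho$ by multiplying the $X$ and $Y$ components on $A$ by $\sqrt\tau$, and the $Z$ component by $\tau$. This is a Pauli channel with all four weights at least $(1-\sqrt\tau)^2/4$. Hence
$$\rho_\tau\ge(1-\sqrt\tau)^2\,\rho_M\otimes I/2.\tag{A3}$$
In particular the support of $\rho_\tau$ is constant and invariant under $a$ and $a^\dagger$. With $\tau=e^{-s}$,
$$\frac{d\rho_\tau}{ds}=\tfrac12(\sigma\rho_\tau\sigma^\dagger+\sigma^\dagger\rho_\tau\sigma-\rho_\tau).$$

Choose an eigenbasis of $\rho_\tau$ on its support, with definite parities and eigenvalues $\lambda_i$. The annihilation operator is $\sigma$ times the total parity, so its matrix elements have moduli $|\sigma_{ij}|$. Put
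$$\nu_{ij}=|\sigma_{ij}|^2(\lambda_i+\lambda_j),\qquad x_{ij}=\frac{\lambda_j}{\lambda_i+\lambda_j}.$$
The $\nu_{ij}$ sum to $1$. Optimizing over the entries of $X$, and computing $-\operatorname{Tr}\frac{d\rho_\tau}{ds}\ln\rho_\tau$, we find
$$J_\tau=\sum_{ij}\frac{\nu_{ij}}{\ell_{x_{ij}}},\qquad \frac{dH(\rho_\tau)}{ds}=\sum_{ij}\nu_{ij}\big(x_{ij}-\tfrac12\big)\ln\frac{x_{ij}}{1-x_{ij}}.$$
Since $\ell/\ell_x-1=(x-\frac12)(w-1)/\ell_x$, equation (4) gives $dH(\rho_\tau)/ds=\mathcal I[\ell J_\tau-1]$. Also $\frac d{ds}\ln\varphi_\tau=\ell/\varphi_\tau-1$. Integrating both identities,
$$\ln2-H(A|M)=\int_0^1\mathcal I[\ell J_\tau-1]\,\frac{d\tau}\tau,\qquad \ln2-S(\varphi)=\int_0^1\mathcal I[\ell/\varphi_\tau-1]\,\frac{d\tau}\tau.\tag{A4}$$
Both $J_\tau$ and $1/\varphi_\tau$ are averages of the functions $1/\ell_x$. By (4) the symmetrized integrands are nonnegative, which justifies exchanging the integrals. The second identity in (A4) holds for every $\varphi\in\mathcal P$.

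Part 1 now follows from $J_\tau\ge1/\varphi_\tau$.

*Step 2: a dominating function.* Let $J^{(n)}_\tau$ be the function $J_\tau$ for $\hat A_1$ and $M^n$. By (A4),
$$S(\varphi)-H(\hat A_1|M^n)=\int_0^1\mathcal I\big[\ell\,(J^{(n)}_\tau-1/\varphi_\tau)\big]\frac{d\tau}\tau.\tag{A5}$$

We first bound $J_\tau$ for any mode $a$ of occupation $\alpha$. Purify $b$ by a mode $b'$ with $\langle b^\dagger b'\rangle=1/2$. Then $\min_\kappa\|b-\kappa b'\|^2_{1/w}=1/\ell(w)$, while $\|a\|_{1/w}^2=1/\ell_\alpha^*(w)$.

Apply (A2) with $B$ consisting of $b'$ and $\sqrt{1-\tau}\,a-\sqrt\tau\,b$. We may use $r=t_1a+t_2(b-\kappa b')$ whenever $\sqrt\tau\,t_1+\sqrt{1-\tau}\,t_2=1$. Minimizing over $t_1,t_2$ gives $J_\tau\le1/(\tau\ell^*_\alpha+(1-\tau)\ell)$.

The mode $\hat A_1$ has occupation $\alpha$, and $\varphi\le\ell_\alpha$. Therefore
$$J^{(n)}_\tau-\frac1{\varphi_\tau}\le\frac1{\tau\ell_\alpha^*+(1-\tau)\ell}-\frac1{\tau\ell_\alpha+(1-\tau)\ell}.\tag{A6}$$
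The right side is nonnegative. Substituted in (A5), it integrates to $S(\ell_\alpha)-S(\ell_\alpha^*)=2h(\alpha)$, by (A4).

*Step 3: a pointwise estimate.* Fix $\tau$ and $w$, and drop the subscript $w$. All constants in $O(\cdot)$ below are absolute.

Let $c_j=\zeta^j(\sqrt\tau\,a_j+\sqrt{1-\tau}\,b_j)$ and $c=n^{-1/2}\sum_jc_j$. Then $J_\tau^{(n)}$ is the function $J$ for the mode $c$ and the system $M^n$. Let $r_j$ be the optimal residual in (A1) for $c_j$ given $M_j$, chosen identically on all copies up to the phase $\zeta^j$. Put $r=n^{-1/2}\sum_jr_j$. Then
$$\|r\|^2=\|r_j\|^2=(r_j,c_j)=\varphi_\tau,\qquad\sum_j(r_j,c_j^\dagger)=0.\tag{A7}$$
The last equation holds because $(r_j,c_j^\dagger)$ is proportional to $\zeta^{-2j}$ and $n\ge3$.

By optimality, $r_j$ is orthogonal to $\mathfrak A(M_j)$. It is then orthogonal to every product $KW$ with $K\in\mathfrak A(M_j)$ and $W$ acting on the other copies. For odd $W$ both expectations in the inner product vanish, and for even $W$ the factor $\langle W\rangle$ splits off.

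Every odd $X$ in the algebra of $c$ and $M^n$ can be written as
$$X=K_0+cK_1+c^\dagger K_2+(1-2c^\dagger c)K_3,$$
with $K_i\in\mathfrak A(M^n)$, where $K_0,K_3$ are odd and $K_1,K_2$ are even. The four terms are orthogonal in the state $\rho_{M^n}\otimes I/2$. So (A3) gives
$$m:=\|K_1\|+\|K_2\|+\|K_3\|=O\big(\|X\|/(1-\sqrt\tau)\big).\tag{A8}$$

Put
$$Y=K_1+2c^\dagger K_3=\{c^\dagger,X\},\qquad Y'=K_2-2cK_3.$$
Define $X_j,Y_j,Y'_j$ by replacing $c$ with $c-c_j/\sqrt n$ in the expansions of $X,Y,Y'$. These operators do not involve $c_j$, so $(r_j,X_j)=0$. Moreover,
$$X-X_j=\frac{c_jY_j+c_j^\dagger Y'_j}{\sqrt n}-\frac2n\,c_j^\dagger c_jK_3.$$
Any operator $T$ of definite parity in the modes $c_j$ commutes or anticommutes with $K_3$, so $\|TK_3\|\le\|T\|_\infty\|K_3\|$. This gives $\|Y\|,\|Y'\|\le2m$ and $\|Y-Y_j\|,\|Y'-Y_j'\|\le2m/\sqrt n$. It also gives
$$(r,X)=\frac1n\sum_j\big[(r_j,c_jY_j)+(r_j,c_j^\dagger Y_j')\big]+O\big(m\sqrt{\varphi_\tau/n}\big).\tag{A9}$$

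The even operator $Y_j$ commutes with $c_j$. Hence
$$(r_j,c_jY_j)=\langle u_jY_j\rangle+w\langle Y_jv_j\rangle,\qquad u_j=r_j^\dagger c_j,\quad v_j=c_jr_j^\dagger.$$
Here $\langle u_ju_j^\dagger\rangle+w\langle v_j^\dagger v_j\rangle\le\varphi_\tau$. For any operators $u,v,W$, Cauchy–Schwarz gives
$$|\langle uW\rangle+w\langle Wv\rangle|\le\big(\langle uu^\dagger\rangle+w\langle v^\dagger v\rangle\big)^{1/2}\|W\|.$$

We use this inequality twice. First, replacing $Y_j$ by $Y$ costs $O(m\sqrt{\varphi_\tau/n})$. Second, let $u$ and $v$ be the averages of $u_j-\langle u_j\rangle$ and $v_j-\langle v_j\rangle$. These are even operators on independent copies, so $\langle uu^\dagger\rangle+w\langle v^\dagger v\rangle\le\varphi_\tau/n$. Replacing $u_j,v_j$ by their expectations therefore costs the same order. It follows that
$$\frac1n\sum_j(r_j,c_jY_j)=\frac1n\sum_j(r_j,c_j)\,\langle Y\rangle+O\big(m\sqrt{\varphi_\tau/n}\big).$$

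The same argument applies with $c_j^\dagger$ and $Y'$. By (A7) and (A9),
$$(r,X)=\varphi_\tau\langle Y\rangle+O\big(m\sqrt{\varphi_\tau/n}\big).$$
Now use $|(r,X)|\le\sqrt{\varphi_\tau}\,\|X\|$, equation (A8) and $\varphi_\tau\ge(1-\tau)\ell$. For an absolute constant $C$,
$$J_\tau^{(n)}-\frac1{\varphi_\tau}\le\frac1{(1-\tau)\ell}\left[\Big(1+\frac C{(1-\sqrt\tau)\sqrt n}\Big)^2-1\right].\tag{A10}$$

Define $e_n$ by substituting in (A5) the minimum of the right sides of (A6) and (A10). It depends only on $n$ and $\alpha$, and it tends to $0$ by dominated convergence. ∎

## Appendix B: Lower bound for degradable extensions

We prove Proposition 1. Let $f=\varphi_{A|B}$ and $\alpha=\langle\sigma^\dagger\sigma\rangle$ be those of the given state.

An *admissible pair* consists of states $\omega_{AGM}$ and $\omega'_{AMB}$, with $A$ a qubit and $G,M,B$ arbitrary, such that:

- the two states agree on $AM$, and $\langle\sigma^\dagger\sigma\rangle=\alpha$;
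- $\varphi_{A|GM}\le f$ in $\omega$;
- $\varphi_{A|B}\le f$ in $\omega'$.

Its *cost* is $\Gamma=H(A|M)_\omega-H(A|GM)_\omega=I(A;G|M)_\omega$. *Fermionic* admissible pairs are defined in the same way for even states of fermionic systems.

*Step 1: from extensions to pairs.* Purify the degradable extension by $E$. Apply a Stinespring isometry $B^kF\to GE'$ of the degrading channel, and call the result $\omega$. The states on $A^kE'$ and $A^kE$ coincide, so
$$2I(A^k\rangle B^kF)=H(A^k|E)-H(A^k|B^kF)=I(A^k;G|E')_\omega=\sum_{j=1}^kI(A_j;G|E'A_{<j})_\omega.$$
The $j$th term is the cost of the pair formed by $\omega_{A_jGE'A_{<j}}$ and $\rho_{A_jEA_{<j}B_j}$. This pair is admissible, because a channel recovers $B_j$ from $GE'$. It therefore suffices to show that every admissible pair has cost at least $2L(f)$.

*Step 2: from pairs to fermionic pairs.* Choose a uniformly random bit $s$ and apply $Z^s$ to $A$ in both states. Append to $M$ a qubit $F_1$ in the state $Z^s|+\rangle$. In $\omega'$, also append to $B$ a qubit $F_2$ in that state.

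The states still agree on $AMF_1$. The cost is unchanged, because $F_1$ is a classical record of $s$. The profiles do not increase, as one sees by using $K\otimes X_{F_1}$ and $K\otimes X_{F_2}$ in (7).

The new states commute with $Z_AZ_{F_1}$ and $Z_AZ_{F_1}Z_{F_2}$, respectively. Embed the original $G$, $M$ and $B$ in the even subspaces of Fock spaces, and regard $A,F_1,F_2$ as modes. Use the JW orders $(G,MF_1,A)$ and $(MF_1,A,BF_2)$. Both states are even, and every marginal in the definition of a pair and its cost is on consecutive modes. We have thus obtained a fermionic admissible pair of the same cost.

*Step 3: a feasible point of the program.* For a fermionic admissible pair, set
$$\chi=\big(\varphi_{A|GM}\;\varphi_{A|M}^*\big)^{1/2}\in\mathcal P.$$
Applying (A2) in $\omega'$ gives $\varphi^*_{A|M}\le\varphi_{A|B}\le f$. Hence $\chi\le f$. Since $\varphi_{A|GM}\le\varphi_{A|M}$, we also have $\chi\le\chi^*$. Consequently
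$$S(\varphi_{A|M})-S(\varphi_{A|GM})=-2S(\chi)\ge2L(f).\tag{B1}$$

*Step 4: mixing copies.* Let $\Gamma_0$ be the infimum of the cost over all fermionic admissible pairs. It is finite, because conditional entropies of one mode lie in $[-\ln2,\ln2]$.

Take $n\ge3$ copies of a pair of cost $\Gamma$. The Fourier modes generate the same algebra as $A^n$, so the chain rule gives
$$n\Gamma=\sum_{l=1}^nI(\hat A_l;G^n|M^n\hat A_{<l}).$$
Each term is the cost of a fermionic admissible pair, with systems $\hat A_l$, $G^n$, $M^n\hat A_{<l}$ and $B^n$. Indeed, the two product states agree on $A^nM^n$, and $\hat A_l$ has occupation $\alpha$. For the profiles, use $n^{-1/2}\sum_j\zeta^{jl}K_j$ in (A1), where $K_j$ is optimal on copy $j$. Residuals on different copies are orthogonal, so
$$\varphi_{\hat A_l|G^nM^n}\le\varphi_{A|GM},\qquad\varphi_{\hat A_l|B^n}\le\varphi_{A|B}.$$

The terms with $l\ge2$ are therefore at least $\Gamma_0$. By both parts of Lemma 6 and the monotonicity of $S$, the first term satisfies
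$$H(\hat A_1|M^n)-H(\hat A_1|G^nM^n)\ge S(\varphi_{A|M})-e_n-S(\varphi_{A|GM}).$$
Together with (B1), this gives
$$n\Gamma-(n-1)\Gamma_0\ \ge\ -2S(\chi)-e_n\ \ge\ 2L(f)-e_n.\tag{B2}$$
The error $e_n$ does not depend on the pair. Let $\Gamma\downarrow\Gamma_0$ at fixed $n$, and then let $n\to\infty$. We obtain $\Gamma_0\ge2L(f)$, which proves the inequality.

*Step 5: equality.* If equality holds in Proposition 1, some fermionic pair has $\Gamma=\Gamma_0=2L(f)$. Letting $n\to\infty$ in (B2) shows that its $\chi$ is optimal. The density of $\chi$ is the average of the densities of two rational functions, so it has finitely many steps. ∎

## Appendix C: Gaussian extensions of the GAD channel

We use standard facts about gauge-invariant fermionic Gaussian states [29]. Each matrix $0\le C\le I$ defines such a state through $C_{jk}=\langle c_k^\dagger c_j\rangle$ and Wick's rule. The state commutes with the particle number and has entropy $\operatorname{Tr}h(C)$. Its marginals are given by principal submatrices. It has a Gaussian purification of fixed particle number, whose matrix is a projection.

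Consider a Gaussian state on $AM$ with $\alpha=\langle a^\dagger a\rangle$ and $v_j=\langle a^\dagger c_j\rangle$. Write $\ell_C(w)=C+w(I-C)$, and define the Schur complement
$$g_{A|M}(w)=\frac{\det\ell_{C_{AM}}(w)}{\det\ell_{C_M}(w)}=\ell_\alpha(w)-(1-w)^2\,v^\dagger\ell_{C_M}(w)^{-1}v.$$
Since $S(\ell_x)=h(x)$, we have $H(A|M)=S(g_{A|M})$.

For a projection $C$ we have $\ell_C(w)^{-1}=\ell_C(1/w)$. Jacobi's identity for complementary minors then shows that a pure Gaussian state on $B'AE$ satisfies
$$g_{A|B'}=g_{A|E}^*.\tag{C1}$$

The output of $\mathcal A_{y,N}$ on $\phi_q$ commutes with the particle number. It also satisfies the two-mode Wick relation
$$\langle n_An_B\rangle=(1-q)yN=(1-q)\beta-(1-y)q(1-q).$$
It is therefore Gaussian, with $g_{A|B}=f_q$.

We need the finite-dimensional case of a theorem of Ameur [30]. For a complex vector space with two Hilbert norms, let
$$\mathcal K(s,v)=\min_{v=v_0+v_1}\big(\|v_0\|_0^2+s\|v_1\|_1^2\big).$$
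The theorem concerns vectors $v$ and $v'$ in two such spaces. If $\mathcal K(s,v')\le\mathcal K(s,v)$ for all $s>0$, then there is a linear map $T$ with $Tv=v'$ that is a contraction for both norms.

**Lemma 7.** *Suppose Gaussian states on $AM$ and $AM'$ have the same $\alpha$ and satisfy $g_{A|M}\le g_{A|M'}$. Then a channel $M\to M'$ maps the first state to the second, in the JW representations with $A$ last.*

**Proof.** Since $0\le C_{AM}\le I$, the vector $v$ is orthogonal to the eigenspaces of $C_M$ with eigenvalues $0$ and $1$. On the remaining subspace use the norms
$$\|u\|_0^2=u^\dagger C_M^{-1}u,\qquad\|u\|_1^2=u^\dagger(I-C_M)^{-1}u.$$
Then $\mathcal K(1/w,v)=v^\dagger\ell_{C_M}(w)^{-1}v$. Do the same for $M'$. The hypothesis, with continuity at $w=1$, gives $\mathcal K(\cdot,v')\le\mathcal K(\cdot,v)$. Ameur's map, extended by zero, therefore satisfies
$$Tv=v',\qquad TC_MT^\dagger\le C_{M'},\qquad T(I-C_M)T^\dagger\le I-C_{M'}.$$

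It follows that $0\le C_{M'}-TC_MT^\dagger\le I-TT^\dagger$. So the middle matrix equals $WC_0W$, where $W=(I-TT^\dagger)^{1/2}$ and $0\le C_0\le I$.

Adjoin independent modes $e$, placed first in the JW order, in the Gaussian state with matrix $C_0$. The matrix $(T\ \ W)$ has orthonormal rows. Hence an even unitary on $eM$ turns $c'=Tc+We$ into the last modes before $A$, and it commutes with $a$. Discard the other modes. The remaining state is Gaussian, with matrix $C_{M'}$ and correlation vector $v'$. ∎

**Lemma 8.** *Let $q\in(0,1)$, and let $\chi$ be feasible for $L(f_q)$. Then $\mathcal A_{y,N}$ has degradable extensions with $I_c(\rho_q,\widehat{\mathcal N})$ arbitrarily close to $-S(\chi)$. Their coherent information is invariant under $\rho\mapsto Z\rho Z$.*

**Proof.** The functions $\chi\le f_q$ agree at $w=1$, so their derivatives agree there. Hence $\chi^*$ has the form (3) with $\alpha=1-q$.

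Partition $(0,1)$ into finitely many intervals. Replace the measure $\mu$ of $\chi^*$ on each interval by an atom of the same mass $m_j$ at its barycentre $x_j$. Call the resulting function $\psi$. Jensen's inequality gives $\chi^*\le\psi\le\ell_\alpha$. As the mesh tends to zero, $\psi\to\chi^*$ pointwise. By dominated convergence, $S(\psi)\to-S(\chi)$.

Define $C_{AE}$ by $C_{AA}=\alpha$, $C_E=\operatorname{diag}(x_j)$ and $v_j=\sqrt{m_j}$. The Schur complement of $\ell_{C_{AE}}(w)$ is $\psi(w)>0$, so $\ell_{C_{AE}}(w)>0$ for all $w>0$. Letting $w\to0$ and $w\to\infty$ gives $0\le C_{AE}\le I$.

Let $\Psi$ be a Gaussian purification of this state, represented in the JW order $(B',A,E)$. Then
$$I(A\rangle B')_\Psi=H(A|E)_\Psi=S(\psi).$$
By (C1), $g_{A|B'}=\psi^*\le\chi$. The two constraints on $\chi$ give
$$g_{A|B'}\le f_q,\qquad g_{A|B'}\le\chi^*\le\psi=g_{A|E}.$$
By Lemma 7, one channel on $B'$ produces the GAD output state. Another produces the Gaussian state with matrix $C_{AE}$ in the order $(E,A)$.

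The orders $(E,A)$ and $(A,E)$ differ by conjugation with
$$(-1)^{n_An_E}=\varsigma(n_A+n_E)\,\varsigma(n_E),\qquad\varsigma(m)=(-1)^{m(m-1)/2}.$$
The state commutes with the first factor, and the second factor acts on $E$ alone. So a channel on $B'$ also produces $\Psi_{AE}$.

Finally, $\Psi$ and $\phi_q$ have the same full-rank marginal on $A$. Thus $\Psi=(I\otimes V)\phi_q$ for an isometry $V:A'\to B'E$. A channel is determined by its action on $\phi_q$. Therefore $\operatorname{Tr}_EV(\cdot)V^\dagger$ is degradable, and a channel $B'\to B$ turns it into $\mathcal A_{y,N}$. Applying a Stinespring isometry $B'\to BF$ of that channel gives an extension in the sense of (1).

Since $\Psi$ has definite parity, $VZ=\pm(P_{B'}\otimes P_E)V$. This gives the stated invariance. ∎
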